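# SHARP ACCURACY BOUNDS FOR RISK SENSITIVE ADAPTIVE CONTROL OF SMOOTH FAMILIES OF MARKOV PROCESSES

Claude

*Autonomous unpublished manuscript*

**Abstract.** Duncan, Pasik-Duncan and Stettner constructed adaptive controls that are $\varepsilon$-optimal for the long run risk sensitive cost conditioned on the first $T$ states. The least possible $\varepsilon$ is studied here for smooth, identifiable, finite-dimensional families with bounded log-densities, unique optimal controls and a twice continuously differentiable optimal cost. The limit of $T\varepsilon$ is found exactly, in terms of the positive eigenvalues of an explicit matrix $B$. It can be strictly smaller than the limit for controls that are fixed after time $T$, which is also found. If $B$ has a positive eigenvalue at some parameter value, then no single control attains every accuracy. In that case, keeping the order $1/T$ on a long but subexponential range $T_0\le T\le T_1$ costs a factor $\log(T_1/T_0)$, whose exact constant is determined.

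**AMS Subject Classification:** 93C40, 93E20, 62C20, 60J05.

**Key words and phrases:** Adaptive control, risk sensitive cost, minimax lower bounds, optimal design, confidence sequences.

## 1. INTRODUCTION

Consider a process $(X_n)$ in a locally compact, separable metric space $E$ that starts from a fixed state and moves according to the kernel $P^{\alpha v_n}(X_n,\cdot)$. The parameter $\alpha\in A$ is unknown. The control $v_n$ is a Borel function of $X_1,\dots,X_n$ with values in a compact metric space $U$. For a bounded continuous cost $c\ge0$ and a risk factor $\gamma>0$, put $S_n=\gamma\sum_{i<n}c(X_i,v_i)$. Let $\lambda_\alpha$ be the least value of $\limsup n^{-1}\log\mathbf E^\alpha e^{S_n}$ when $\alpha$ is known. For $T\ge1$ define

$$\rho_{n,T}(\alpha)=\frac1n\log\mathbf E^\alpha[e^{S_n}\mid X_1,\dots,X_T]-\lambda_\alpha,\qquad e_T(\alpha)=\limsup_{n\to\infty}\mathbf E^\alpha\rho_{n,T}(\alpha).\tag{1}$$

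This criterion is due to Duncan, Pasik-Duncan and Stettner [7]. For each $\varepsilon>0$ they give two procedures with $e_T(\alpha)\le\varepsilon$ for all $\alpha$ and a suitable $T$. Both are *fixed after* $T$: for $i\ge T$ they use $v_i=u(X_i)$, where the function $u$ is chosen at time $T$.

Three questions are considered in this paper. How small can $\varepsilon$ be for a given $T$? Is anything lost by fixing the control? Can one control serve for all $\varepsilon$? Let

$$\varepsilon(T)=\inf\ \sup_{\alpha\in A}e_T(\alpha),\qquad R(T_0,T_1)=\inf\ \sup_{\alpha\in A}\ \max_{T_0\le T\le T_1}Te_T(\alpha),\tag{2}$$

where the infima are over all controls. Let $\varepsilon_f(T)$ be the first infimum restricted to controls fixed after $T$.

Under the regularity and identifiability assumptions (S1)–(S3) below, which are stronger than those of [7], it is proved for every $\gamma>0$ that

$$T\varepsilon(T)\to\tfrac12V_1(B),\qquad T\varepsilon_f(T)\to\tfrac12V_1(H),\qquad \frac{R(T_0,T_1)}{\log(T_1/T_0)}\to V_\infty(B).\tag{3}$$

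In the last limit $\log(T_1/T_0)$ tends to infinity and is $o(T_0)$. The matrix $H$ is the Hessian of the loss caused by using the control of a wrong parameter. Further, $B=H-F$, where $F$ is the asymptotic covariance of the score under the exponentially twisted optimal process. The functionals $V_1$ and $V_\infty$ are the sum and the maximum of the positive eigenvalues relative to the Fisher information, taken for the best experiment and the worst parameter.

If $B$ is everywhere negative definite, then $\varepsilon(T)$ is exponentially small. On the other hand, every control has $\inf_Te_T(\alpha)>0$ at almost every $\alpha$ where $B$ has a positive eigenvalue. So the dependence of the controls of [7] on $\varepsilon$ cannot be removed in general. In a model with four states the three limits in (3) are

$$\frac{(e^\gamma-5)^+}{2(e^\gamma+3)},\qquad\frac{e^\gamma-1}{e^\gamma+3},\qquad\frac{(e^\gamma-5)^+}{e^\gamma+3}.\tag{4}$$

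No rates or lower bounds are given in [7]. The closest quantitative work is that of Wagenmaker, Simchowitz and Jamieson [15]. They show for linear systems that the loss of a decision taken after exploration is governed by the trace of a Hessian times an inverse information matrix, and that certainty equivalence is optimal. The second limit in (3) is an analogue of their result, with a design criterion that goes back to Chernoff [4]. Recent sample complexity bounds for entropic criteria, such as [1] and [8], also concern a policy that is selected and then kept. Merhav [14] studies universal strategies and phase transitions for exponential moments of memoryless sources, without conditioning. The main contributions here are the first and third limits in (3) and the impossibility theorem.

Section 2 contains matching local bounds on what a control can do after time $T$. Section 3 contains the statistical estimates. The first two limits are proved in Section 4, and the results on a single control in Section 5. The example is computed in Section 6.

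## 2. SECOND ORDER DEPENDENCE OF THE COST ON THE PARAMETER

Let $A\subset\mathbf R^d$ be compact and convex with nonempty interior. For a probability measure $\eta$ on $E$, let

$$P^{\alpha v}(x,dy)=e^{\ell(x,y,\alpha,v)}\eta(dy).$$

Derivatives are taken in $\alpha$, and $\ell_i(\alpha)=\ell(X_i,X_{i+1},\alpha,v_i)$. Symmetric matrices are ordered as quadratic forms, and $|z|_Q^2=z^\top Qz$. The letter $C$ denotes positive constants. They may depend on the model and on previously fixed tolerances and designs, but not on time, the history or the true parameter.

**(S1)** The functions $\ell$, $\nabla\ell$, $\nabla^2\ell$ are bounded and continuous, and $\nabla^2\ell$ is continuous in $\alpha$ uniformly in $(x,y,v)$.

This implies (A1) and (A2) of [7]. The Bellman equation is used in the following form ([6]; [7], Theorem 1). For bounded continuous $g$ there are a number $\lambda$ and a bounded continuous $w$, unique up to an additive constant, such that

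$$\lambda+w(x)=\min_{v\in U}\log\int e^{g(x,y,v)+w(y)}\eta(dy).\tag{5}$$

To obtain this form, normalize $e^g$ and regard the logarithm of the normalizing factor as the cost. The oscillation of $w$ is at most $2\|g\|$, and $w$ is the limit of normalized value iteration.

For $g=\gamma c+\ell(\cdot,\cdot,\alpha,\cdot)$ the solution is denoted by $(\lambda_\alpha,w_\alpha)$. A minimizer $u_\alpha(x)$ can be chosen jointly Borel in $(\alpha,x)$. Iteration of (5) gives, for every control and $n>T$,

$$-CT/n\le\rho_{n,T}(\alpha)\le\gamma\|c\|.\tag{6}$$

Thus $e_T\ge0$. By Jensen's inequality $e_T$ is nonincreasing in $T$.

**(S2)** The function $\alpha\mapsto\lambda_\alpha$ is of class $C^2$ on $A$. For each $\alpha$ the minimizer $u_\alpha(x)$ is unique for $\eta$-almost all $x$.

For a bounded Borel $f$ on $E\times E$, Birkhoff's contraction theorem [2] gives a number $\Lambda(f)$ and a bounded $w$ such that

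$$P_f(x,dy)=e^{f(x,y)+w(y)-w(x)-\Lambda(f)}\eta(dy)$$

is a Markov kernel. Let $\nu_f$ be the stationary law of two successive states of this twisted chain. The densities of $P_f$ and $\nu_f$ lie between $1/C$ and $C$, where $C$ depends only on a bound for $\|f\|$. For every $x_0$,

$$\Big|\log\int\exp\Big(\sum_{i<n}f(x_i,x_{i+1})\Big)\eta(dx_1)\cdots\eta(dx_n)-n\Lambda(f)\Big|\le C.\tag{7}$$

By uniform ergodicity, for each bounded $g$ there is an $h$ with $\|h\|\le C\|g\|$ such that

$$\bar g(x,y)=g(x,y)+h(y)-h(x)-\nu_f(g)\tag{8}$$

has mean zero under every $P_f(x,\cdot)$. Put $\sigma_f^2(g)=\nu_f(\bar g^2)$.

**LEMMA 1.** *For $f$ and $g$ in bounded sets, $\Lambda(f+g)\ge\Lambda(f)+\nu_f(g)$ and*

$$\Lambda(f+g)=\Lambda(f)+\nu_f(g)+\tfrac12\sigma_f^2(g)+O(\|g\|^3).\tag{9}$$

*If $f_n\to f$ and $g_n\to g$ boundedly in $\eta\otimes\eta$-measure, then $\nu_{f_n}(g_n)\to\nu_f(g)$ and $\sigma^2_{f_n}(g_n)\to\sigma_f^2(g)$.*

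Proof. Adding $h(y)-h(x)$ to a function does not change $\Lambda$. Also, by iteration, $\Lambda(f+k)-\Lambda(f)$ lies between the infimum and the supremum over $x$ of $\log\int e^{k(x,y)}P_f(x,dy)$.

The choice $k=\bar g$ and Jensen's inequality give the first claim. Next let $q=\bar g^2/2$ and $k=\bar g+\bar q-q$. Then $e^k=1+\bar g+\bar q+O(\|g\|^3)$, and $k$ differs from $g-\nu_f(g)-\sigma_f^2(g)/2$ by a function of the form $h(y)-h(x)$. This gives (9).

The first claim, used in both directions, yields $|\Lambda(f)-\Lambda(f')|\le C\|f-f'\|_{L^1(\eta\otimes\eta)}$. Hence $\Lambda(f_n+tg_n)\to\Lambda(f+tg)$ for each $t$. Taking first and second differences at $t=0$ and using (9) proves the last assertion. ∎

For a Borel $u\colon E\to U$ write

$$\ell^u_\alpha(x,y)=\ell(x,y,\alpha,u(x)),\qquad f^u_\alpha(x,y)=\gamma c(x,u(x))+\ell^u_\alpha(x,y).$$

By (7), the cost of $u$ is $\lambda^u_\alpha=\Lambda(f^u_\alpha)$. With $f=f^u_\alpha$, define symmetric matrices by

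$$B^u(\alpha)=\nu_f(\nabla^2\ell^u_\alpha)-\nabla^2\lambda_\alpha,\qquad z^\top F^u(\alpha)z=\sigma_f^2(z\cdot\nabla\ell^u_\alpha),\qquad H^u=B^u+F^u.$$

Here $u$ is held fixed in the differentiation. The values of these matrices at $u=u_\alpha$ are denoted by $B(\alpha)$, $F(\alpha)$ and $H(\alpha)$. By (9), uniformly in $u$ and $\alpha$,

$$\lambda^u_{\alpha+z}-\lambda_{\alpha+z}=\lambda^u_\alpha-\lambda_\alpha+z\cdot\big(\nu_f(\nabla\ell^u_\alpha)-\nabla\lambda_\alpha\big)+\tfrac12z^\top H^u(\alpha)z+o(|z|^2).\tag{10}$$

**LEMMA 2.** *Assume (S1) and (S2). If $\alpha_n\to\alpha$ and $\lambda^{u_n}_{\alpha_n}-\lambda_{\alpha_n}\to0$, then $B^{u_n}(\alpha_n)\to B(\alpha)$ and $H^{u_n}(\alpha_n)\to H(\alpha)$. In particular $B$ and $H$ are continuous. Moreover $H\ge0$ and, uniformly in $\theta$,*

$$\lambda^{u_\theta}_\alpha-\lambda_\alpha=\tfrac12|\alpha-\theta|^2_{H(\theta)}+o(|\alpha-\theta|^2).\tag{11}$$

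Proof. Let $\Delta(x,v)\ge0$ be the amount by which the action $v$ exceeds the minimum in the Bellman equation for $\alpha$. Put $\Delta^u(x,y)=\Delta(x,u(x))$. Then $\Lambda(f^u_\alpha-\Delta^u)=\lambda_\alpha$, so Lemma 1 gives

$$\lambda^u_\alpha-\lambda_\alpha\ge C^{-1}\int\Delta(x,u(x))\,\eta(dx).$$

Since $\lambda^u_\alpha$ is Lipschitz in $\alpha$ uniformly in $u$, the integral tends to zero for $u=u_n$. The function $\Delta(x,\cdot)$ is continuous on a compact space and has a unique zero for almost all $x$. Hence $u_n\to u_\alpha$ in $\eta$-measure, and Lemma 1 gives the stated convergence.

The same argument shows that the linear coefficient in (10), taken at $u=u_\alpha$, is continuous in $\alpha$. For this $u$ the left side of (10) is nonnegative and vanishes at $z=0$. So the coefficient is zero and $H(\alpha)\ge0$ in the interior of $A$, and by continuity on all of $A$. This proves (11). ∎

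The next result limits what any control can do for several parameter values at once. Conditional expectations are always defined, for every history, by integrating the transition densities.

**PROPOSITION 1.** *Assume (S1) and (S2). Let $a\in A$, $\kappa>0$ and $M=B(a)-\kappa\,\mathrm{Id}$. There is a $\delta>0$ with the following property. If $\mu$ is a probability measure on $\{\alpha\in A:|\alpha-a|\le\delta\}$ with covariance matrix $\Sigma$, then for every control, every history and all $n>T$,*

$$\int\rho_{n,T}(\alpha)\,\mu(d\alpha)\ge\tfrac12\operatorname{tr}(M\Sigma)-CT/n.\tag{12}$$

*For controls fixed after $T$, the same holds with $M=H(a)-\kappa\,\mathrm{Id}$.*

Proof. The conditional expectation in (1) is the integral of $\exp(S_n+\sum_{i=T}^{n-1}\ell_i(\alpha))$ with respect to $\eta^{\otimes(n-T)}$. As functions of the path, $S_n$ and $v_i$ do not depend on $\alpha$. By Hölder's inequality, the $\mu$-average of the logarithm of this integral is at least

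$$\log\int\exp\Big(S_n+\sum_{i=T}^{n-1}\int\ell_i\,d\mu\Big)d\eta^{\otimes(n-T)}.$$

Apply (5) to $g=\gamma c+\int\ell\,d\mu$, and let $u$ be a minimizer. The constant in (5) is then $\Lambda(\int f^u_\alpha\,d\mu)$, and iteration gives

$$\int\rho_{n,T}\,d\mu\ge\Lambda\Big(\int f^u_\alpha\,d\mu\Big)-\int\lambda_\alpha\,d\mu-CT/n.$$

Let $m$ be the mean of $\mu$. As $\delta\to0$,

$$\int f^u_\alpha\,d\mu=f^u_m+\tfrac12\operatorname{tr}(\Sigma\nabla^2\ell^u_m)+o(\operatorname{tr}\Sigma)$$

uniformly, and $\int\lambda_\alpha\,d\mu$ has the analogous expansion. By (9),

$$\Lambda\Big(\int f^u_\alpha\,d\mu\Big)-\int\lambda_\alpha\,d\mu=\lambda^u_m-\lambda_m+\tfrac12\operatorname{tr}(B^u(m)\Sigma)+o(\operatorname{tr}\Sigma).\tag{13}$$

Note that $\operatorname{tr}\Sigma\le\delta^2$. If $\lambda^u_m-\lambda_m\ge\delta$, then (13) is at least $\delta-C\delta^2$, which exceeds $\frac12\operatorname{tr}(M\Sigma)$ for small $\delta$. If $0\le\lambda^u_m-\lambda_m<\delta$, then Lemma 2 gives $\|B^u(m)-B(a)\|\le\kappa/2$ for small $\delta$. In both cases (12) follows.

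If a function $u$ is used from time $T$ on, then $\rho_{n,T}(\alpha)=\lambda^u_\alpha-\lambda_\alpha+O(T/n)$ by (7). Integrating the expansion (10) about $m$ gives the right side of (13) with $H^u$ in place of $B^u$. The same two cases complete the proof. ∎

The bound (12) is matched by a control that continues to learn. It uses a likelihood biased by the optimal cost, an idea of Kumar and Becker [12], together with a quadratic penalty. The pathwise estimate (16) is that of Zinkevich [16].

**PROPOSITION 2.** *Assume (S1) and (S2). For each $\kappa>0$ there is a $\delta>0$ with the following property. Let $D\subset A$ be compact and convex, of diameter at most $\delta$. Let $Q\ge0$ satisfy $Q\ge B(\theta)+\kappa\,\mathrm{Id}$ for all $\theta\in D$. Then for each $m\in\mathbf R^d$ there is a control, Borel in $m$, such that*

$$\frac1n\log\mathbf E^\alpha e^{S_n}\le\lambda_\alpha+\tfrac12|\alpha-m|_Q^2+Cn^{-1/4}\qquad(\alpha\in D).\tag{14}$$

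*The bound is uniform in the initial state and in $m$ from a bounded set.*

Proof. Put $r(\alpha)=\lambda_\alpha+\frac12|\alpha-m|_Q^2$ and fix $\theta_1\in D$. Divide time into blocks of lengths $1,2,3,\dots$. In block $j$ use the function $u_{\theta_j}$, and then set

$$G_j=\sum_{i\in\text{block }j}\big(\nabla\ell_i(\theta_j)-\nabla r(\theta_j)\big),\qquad\theta_{j+1}=\Pi_D(\theta_j+j^{-3/2}G_j),\tag{15}$$

where $\Pi_D$ is the Euclidean projection. For $\alpha\in D$,

$$2G_j\cdot(\alpha-\theta_j)\le j^{3/2}\big(|\theta_j-\alpha|^2-|\theta_{j+1}-\alpha|^2\big)+j^{-3/2}|G_j|^2.$$

Since $|G_j|\le Cj$, summation by parts shows that on every path

$$\sum_{j\le J}G_j\cdot(\alpha-\theta_j)\le CJ^{3/2}.\tag{16}$$

For $\theta\in D$, $u=u_\theta$ and $z=\alpha-\theta$, define

$$k_\theta=f^u_\alpha-r(\alpha)-z\cdot\big(\nabla\ell^u_\theta-\nabla r(\theta)\big).$$

By Taylor's formula,

$$k_\theta=f^u_\theta-r(\theta)+\tfrac12z^\top(\nabla^2\ell^u_\theta-\nabla^2\lambda_\theta-Q)z+o(|z|^2),$$

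with a uniform remainder that does not involve $Q$ or $m$. Since $r(\theta)\ge\lambda_\theta$, (9) gives, for small $\delta$,

$$\Lambda(k_\theta)=\lambda_\theta-r(\theta)+\tfrac12z^\top(B(\theta)-Q)z+o(|z|^2)\le0.$$

Let $n$ be the end of block $J$. By the definition of $k_\theta$ and (16),

$$\mathbf E^\alpha e^{S_n-nr(\alpha)}\le e^{CJ^{3/2}}\int\exp\Big(\sum_{j\le J}\ \sum_{i\in\text{block }j}k_{\theta_j}(x_i,x_{i+1})\Big)d\eta^{\otimes n}.$$

Each $\theta_j$ is known at the start of block $j$. Integrate the blocks in reverse order. By (7) each contributes at most a factor $C$. A final incomplete block contributes at most $e^{CJ}$. Since $J\le\sqrt{2n}$, (14) follows. ∎

## 3. INFORMATION AND ESTIMATION

Let $\pi^u_\alpha$ be the invariant measure of the untwisted chain controlled by $u$. Define

$$I(x,v,\alpha)=\int\nabla\ell\,\nabla\ell^\top\,P^{\alpha v}(x,dy)=-\int\nabla^2\ell\;P^{\alpha v}(x,dy),$$

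$$I^u(\alpha)=\int I(x,u(x),\alpha)\,\pi^u_\alpha(dx),\qquad\hat I_n(\alpha)=\frac1n\sum_{i<n}I(X_i,v_i,\alpha).$$

Let $\mathcal I(\alpha)$ be the convex hull of the matrices $I^u(\alpha)$, and let $\mathcal I_+(\alpha)$ consist of its positive definite elements. By (S1) and uniform ergodicity, $I^u(\alpha)$ and $\pi^u_\alpha$ (in variation norm) are Lipschitz in $\alpha$, uniformly in $u$.

**(S3)** There are Borel control functions $u^1,\dots,u^k$ such that $I_0(\alpha)=k^{-1}\sum_jI^{u^j}(\alpha)$ is positive definite for every $\alpha$. For $\alpha\ne\beta$ there is a $j$ such that $P^{\alpha u^j(x)}(x,\cdot)\ne P^{\beta u^j(x)}(x,\cdot)$ on a set of positive $\eta$-measure.

For symmetric $M$ and positive definite $I$, let $\varphi_1(M,I)$ and $\varphi_\infty(M,I)$ be the sum and the maximum of the positive eigenvalues of $I^{-1}M$. Both are zero if there are none. The constants in (3) are

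$$V_p(N)=\sup_{\alpha\in A}\ \inf_{I\in\mathcal I_+(\alpha)}\varphi_p(N(\alpha),I),\qquad p\in\{1,\infty\},\quad N\in\{B,H\}.\tag{17}$$

They are finite by (S3).

**LEMMA 3.** *Under (S1), $\mathbf E^\alpha\operatorname{dist}(\hat I_n(\alpha),\mathcal I(\alpha))\to0$ uniformly in $\alpha$ and in the control.*

Proof. Let $G$ be symmetric with Euclidean norm one. The kernels have a common minorant, so the average reward equation

$$g+h(x)=\max_v\big[\operatorname{tr}(GI(x,v,\alpha))+P^{\alpha v}h(x)\big]$$

has a solution with $\|h\|\le C$ ([11], Chapter 3). If $u$ is a maximizer, integration with respect to $\pi^u_\alpha$ gives $g=\operatorname{tr}(GI^u(\alpha))$. For any control, $n(\operatorname{tr}(G\hat I_n)-g)$ is therefore at most $C$ plus a martingale with bounded increments. Hence

$$\mathbf E^\alpha\Big(\operatorname{tr}(G\hat I_n)-\sup_{I\in\mathcal I(\alpha)}\operatorname{tr}(GI)\Big)^+\le Cn^{-1/2}.$$

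The distance to the convex set $\mathcal I(\alpha)$ is the supremum over $G$ of this positive part. All matrices involved are bounded, so it suffices to use a fine finite net of matrices $G$. ∎

A *design* is a finite family of control functions $u_l$ with positive weights $\omega_l$ of sum one. It is run in rounds, and in round $j$ each $u_l$ is used for $\lceil\omega_lj\rceil$ successive steps. By time $n$ there have been $O(\sqrt n)$ switches, and $u_l$ has been used $\omega_ln+O(\sqrt n)$ times.

Apply (8) for the untwisted chains between the switches, and then Azuma's inequality. For each $t>0$ this gives

$$\mathbf P^\alpha\Big(\Big|\frac1n\sum_{i<n}g(X_i,X_{i+1},v_i)-\sum_l\omega_lg_l\Big|>t\Big)\le Ce^{-n/C},\tag{18}$$

where $g_l$ is the stationary mean of $g$ under $(\alpha,u_l)$. The bound is uniform in $\alpha$, in the initial state and in $g$ from a bounded set. Put $L_n=\sum_{i<n}\ell_i$.

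**LEMMA 4.** *Assume (S1) and (S3). Run $u^1,\dots,u^k$ with equal weights, and let $\tilde\alpha_n$ maximize $L_n$ over $A$. For each $\delta>0$, $\mathbf P^\alpha(|\tilde\alpha_n-\alpha|\ge\delta)\le Ce^{-n/C}$.*

Proof. Let $K(\alpha,\beta)$ be the limit of $L_n(\beta)/n$ under $\alpha$. The difference $K(\alpha,\alpha)-K(\alpha,\beta)$ is an average of relative entropies. It is continuous, and it is positive for $\alpha\ne\beta$ by (S3). So it is bounded away from zero for $|\alpha-\beta|\ge\delta$. Since $L_n/n$ and $K(\alpha,\cdot)$ are uniformly Lipschitz, it suffices to apply (18) on a finite net of values $\beta$. ∎

**LEMMA 5.** *Assume (S1). Let $a\in A$, $I\in\mathcal I_+(a)$ and $\kappa>0$, and run a design with $\sum_l\omega_lI^{u_l}(a)=I$. Let $D$ be the intersection of $A$ with a sufficiently small closed ball about $a$. There are uniformly bounded estimates $m_n\in\mathbf R^d$ such that for all large $n$, all $\alpha\in D$, all initial states and all $y>0$,*

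$$\mathbf E^\alpha(m_n-\alpha)(m_n-\alpha)^\top\le(1+\kappa)(nI)^{-1},\tag{19}$$

$$\mathbf P^\alpha\big(n|m_n-\alpha|_I^2>2(1+\kappa)y\big)\le Ce^{-y}+Ce^{-n/C}.\tag{20}$$

Proof. Put $\Psi(\theta)=\theta+(nI)^{-1}\nabla L_n(\theta)$. Let $\hat\alpha$ minimize $|\Psi(\theta)-\theta|_I$ over $D$, and set $m_n=\Psi(\hat\alpha)$ and $Z=\Psi(\alpha)-\alpha$.

Fix $\xi\in(0,1/3)$. For small $D$, (18) and (S1) show that, outside an event of probability at most $Ce^{-n/C}$, the matrices $\hat I_n(\alpha)$ and $-\nabla^2L_n(\theta)/n$, $\theta\in D$, all lie between $(1-\xi)I$ and $(1+\xi)I$. Call this the good event.

On the good event $\Psi$ is $\xi$-Lipschitz for $|\cdot|_I$. Thus $|\hat\alpha-\alpha|_I\le2|Z|_I+\xi|\hat\alpha-\alpha|_I$, and consequently

$$|m_n-\alpha-Z|_I\le3\xi|Z|_I.\tag{21}$$

The score $\nabla L_n(\alpha)$ is a martingale with predictable covariance $n\hat I_n(\alpha)$. Hence $\mathbf E^\alpha ZZ^\top\le(1+2\xi)(nI)^{-1}$ for large $n$. If $z^\top I^{-1}z=1$, then (21) gives

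$$n\,\mathbf E^\alpha\big(z\cdot(m_n-\alpha)\big)^2\le(1+2\xi)(1+3\xi\sqrt d)^2+Cne^{-n/C}.$$

For small $\xi$ this proves (19).

By Freedman's inequality [9], the probability that a martingale with increments bounded by $C$ exceeds $s$, while its predictable variation is at most $v$, is at most $\exp(-s^2/(2v+2Cs))$. Apply this to $z\cdot\nabla L_n(\alpha)$ with $|z|_I=1$. For $0<t\le\xi/C$,

$$\mathbf P^\alpha(z^\top IZ\ge t,\ \text{good event})\le\exp\big(-nt^2/(2+4\xi)\big).$$

Choose a finite set of such $z$ for which $|Z|_I\le(1+\xi)\max_zz^\top IZ$ always holds, and take $t^2=(2+4\xi)y/n$. Together with (21), for small $\xi$, this proves (20) when $y/n$ is below a positive constant. Larger $y$ are covered by monotonicity and the second term of (20). ∎

## 4. ADAPTIVE CONTROL FOR A GIVEN CONDITIONING TIME

Fix $\kappa\in(0,1/4)$. Let $N=B$, or $N=H$ if the control is to be fixed after $T$. The adaptive procedure has five steps.

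1. For each $a\in A$ choose $I_a\in\mathcal I_+(a)$ with $\varphi_1(N(a),I_a)\le V_1(N)+\kappa$. Put
$$Q_a=I_a^{1/2}\big(I_a^{-1/2}N(a)I_a^{-1/2}\big)_+I_a^{1/2}+\kappa I_a,$$
where $(\cdot)_+$ is the positive part of a symmetric matrix. Then $Q_a>0$ and $Q_a\ge N(a)+\kappa I_a$.

2. Choose $\delta_a>0$ so small that Lemma 5 applies to $D_a=\{\alpha\in A:|\alpha-a|\le2\delta_a\}$. If $N=B$, require also that Proposition 2 applies to $D_a$ and $Q_a$. If $N=H$, require that $\lambda^{u_\theta}_\alpha-\lambda_\alpha\le\frac12|\alpha-\theta|^2_{Q_a}$ for $\alpha,\theta\in D_a$. Both are possible by Lemma 2. Select finitely many of the open balls with centres $a$ and radii $\delta_a$ that cover $A$.

3. Run the design of Lemma 4 for $T'=\lfloor\kappa T\rfloor$ steps. Let $a$ be the centre of a selected ball that contains the resulting estimate.

4. Run a design for $I_a$ during the next $T-T'$ steps. From these steps compute the estimate $m$ of Lemma 5.

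5. If $N=B$, use from time $T$ on the control of Proposition 2 for $D_a,Q_a,m$. If $N=H$, use $u_\theta$, where $\theta$ is the projection of $m$ onto $D_a$ in the norm $|\cdot|_{Q_a}$.

**THEOREM 1.** *If (S1)–(S3) hold, then*

$$\lim_{T\to\infty}T\varepsilon(T)=\tfrac12V_1(B),\qquad\lim_{T\to\infty}T\varepsilon_f(T)=\tfrac12V_1(H).$$

*If moreover $B(\alpha)$ is negative definite for every $\alpha$, then $\varepsilon(T)\le Ce^{-T/C}$.*

Proof. *Upper bounds.* By Lemma 4, the set chosen in step 3 contains $\alpha$ except with probability at most $Ce^{-T/C}$. When it does, Proposition 2 (for $N=B$) or (7) (for $N=H$) gives

$$\rho_{n,T}(\alpha)\le\tfrac12|m-\alpha|^2_{Q_a}+o(1)\qquad(n\to\infty),$$

uniformly in the history. Since $\operatorname{tr}(Q_aI_a^{-1})=\varphi_1(N(a),I_a)+d\kappa$, it follows from (6) and (19) that, for large $T$,

$$e_T(\alpha)\le\frac{(1+\kappa)\big(V_1(N)+(d+1)\kappa\big)}{2(1-\kappa)T}+Ce^{-T/C}.$$

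Multiply by $T$, let $T\to\infty$, and then let $\kappa\to0$. If $B$ is everywhere negative definite, then $Q_a=0$ is admissible in Proposition 2, and only the exponential term remains.

*Localization for the lower bounds.* Fix $a\in A$ and $\kappa\in(0,1/4)$. The set $\mathcal K=\overline{\mathcal I(a)}+\kappa I_0(a)$ is compact and convex. For $I\in\mathcal K$, the matrix $I/(1+\kappa)$ is positive definite and is a limit of elements of $\mathcal I_+(a)$. Hence, for small $\kappa'>0$, the matrix $M=N(a)-\kappa'\mathrm{Id}$ is nonsingular and

$$\tau_p:=\min_{I\in\mathcal K}\varphi_p(M,I)\ge\frac1{1+\kappa}\inf_{I\in\mathcal I_+(a)}\varphi_p(N(a),I)-\kappa,\qquad p=1,\infty.\tag{22}$$

Choose an open ball $O\subset A$ so close to $a$ that (12) holds for measures on $O$. Since $I^u$ is uniformly Lipschitz, $O$ can also be chosen to have the following property.

(∗) There is a $\delta_1>0$ such that every symmetric matrix within $\delta_1$ of the convex hull of $\bigcup_{\alpha\in O}\mathcal I(\alpha)$ is bounded above by an element of $\mathcal K$.

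By (22) it suffices to show that $\sup_\alpha e_T(\alpha)\ge\tau_1/(2T)$ for all large $T$, uniformly over the controls considered. It may be assumed that $\tau_1>0$.

*The least favourable subspace.* Let $I_*\in\mathcal K$ attain $\tau_1$. Let $b_1,\dots,b_s$ be the positive eigenvalues of $I_*^{-1}M$, with $I_*$-orthonormal eigenvectors $z_1,\dots,z_s$. Thus $z_i^\top Mz_j=b_j\delta_{ij}$ and $\sum_jb_j=\tau_1$.

For $I\in\mathcal K$ put $I_t=I_*+t(I-I_*)$. Zero is not an eigenvalue of $I_*^{-1}M$, so $\varphi_1(M,I_t)$ is differentiable at $t=0$. Its derivative is the trace of the product of $\frac d{dt}I_t^{-1}M$ with the spectral projection $\sum_jz_jz_j^\top I_*$. This trace equals $-\sum_jb_jz_j^\top(I-I_*)z_j$, and it is nonnegative by minimality. Therefore $\sum_jb_jz_j^\top Iz_j\le\tau_1$, and the Cauchy–Schwarz inequality gives

$$\sum_j\frac{b_j}{z_j^\top Iz_j}\ge\tau_1\qquad(I\in\mathcal K).\tag{23}$$

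*The Bayesian bound.* Let $\alpha=\alpha_1+\sum_jt_jz_j$, where $\alpha_1$ is the centre of $O$. Give $t$ a $C^1$ prior density $q$ with finite Fisher information, whose compact support is so small that $\alpha\in O$. Apply (12) with $\mu$ equal to the posterior law given $X_1,\dots,X_T$, and take expectations. Let $n\to\infty$. By (6) and Fatou's lemma,

$$\sup_\alpha e_T(\alpha)\ge\tfrac12\sum_jb_j\,\mathbf E(t_j-\hat t_j)^2,\tag{24}$$

where $\hat t$ is the posterior mean and $\mathbf E$ refers to the joint law of $t$ and the data.

Integration by parts gives $\mathbf E[(\hat t_j-t_j)\,\partial_{t_j}(\log q+L_T)]=1$. The Cauchy–Schwarz inequality then yields the van Trees inequality (see [10])

$$\mathbf E(t_j-\hat t_j)^2\ge\big(Tz_j^\top\bar Iz_j+C\big)^{-1},\qquad\bar I=\mathbf E\hat I_T(\alpha).$$

By Lemma 3 and (∗), for large $T$ and every control there is an $I\in\mathcal K$ with $\bar I+CI_*/T\le I$. Now (23) and (24) give $\sup_\alpha e_T(\alpha)\ge\tau_1/(2T)$. ∎

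**COROLLARY 1.** *Assume (S1)–(S3). If $I^{u_\alpha}(\alpha)$ is positive definite for every $\alpha$ and $H$ is not identically zero, then $\lim\varepsilon(T)/\varepsilon_f(T)<1$.*

Proof. By (8) and (9), $\sigma_f^2(g)=0$ if and only if $g(x,y)=\text{const}+h(x)-h(y)$ almost everywhere for some bounded $h$. This condition does not involve $f$. For $u=u_\alpha$ and $f=\ell^u_\alpha$ one has $\sigma_f^2(z\cdot\nabla\ell^u_\alpha)=z^\top I^u(\alpha)z$. Hence $F(\alpha)$ is positive definite.

By compactness, $F\ge tH$ on $A$ for some $t\in(0,1)$, so $V_1(B)\le(1-t)V_1(H)$. Finally, $V_1(H)>0$ because the sets $\mathcal I(\alpha)$ are bounded. ∎

## 5. ADAPTIVE CONTROL FOR SEVERAL CONDITIONING TIMES

The conditional cost at time $T$ is sensitive to every finite continuation of the history, however unlikely. A control that is good for $\alpha$ at time $T$ must therefore remain good for $\alpha$ even if later data favour $\beta$. The following lemma makes this precise.

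**LEMMA 6.** *Assume (S1). Suppose that (12) holds with a matrix $M$, at all times, for all measures on $\{\alpha,\beta\}$, and that $b=\frac12(\beta-\alpha)^\top M(\beta-\alpha)>0$. Then for $T_0\le T_1$ and $\kappa\in(0,1/2)$,*

$$\limsup_{n\to\infty}\mathbf P^\beta\big(\rho_{n,T_0}(\alpha)\le(1-2\kappa)b\big)\le\frac{e_{T_1}(\beta)}{\kappa^2b}.\tag{25}$$

Proof. Put $Y=n(\rho_{n,T_1}(\alpha)-\rho_{n,T_0}(\alpha))$, so that $\mathbf E^\alpha e^Y=1$. The likelihood ratio of the first $T_1$ states is at most $e^{CT_1}$. By Jensen's inequality,

$$\mathbf E^\beta Y^+\le\log\mathbf E^\beta(1+e^Y)\le CT_1.$$

Apply (12) at time $T_1$ to $\mu=\kappa\delta_\alpha+(1-\kappa)\delta_\beta$:

$$\kappa\rho_{n,T_1}(\alpha)+(1-\kappa)\rho_{n,T_1}(\beta)\ge\kappa(1-\kappa)b-CT_1/n.$$

Let $\Gamma_n$ be the event in (25). On $\Gamma_n$ one has $\rho_{n,T_1}(\alpha)\le(1-2\kappa)b+Y^+/n$. Together with (6), this gives for every history

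$$\kappa^2b\,1_{\Gamma_n}\le\rho_{n,T_1}(\beta)+(Y^++CT_1)/n.$$

Take $\mathbf E^\beta$ and let $n\to\infty$. ∎

Let $A_+$ be the set of $\alpha$ at which $B(\alpha)$ has a positive eigenvalue. It is open in $A$.

**THEOREM 2.** *Assume (S1) and (S2). For every control, the set*

$$\{\alpha\in A_+:\ \inf_Te_T(\alpha)=0\}$$

*has Hausdorff dimension at most $d-1$. In particular, if $A_+$ is nonempty, no control satisfies $e_T(\alpha)\le\varepsilon$ for all $\alpha$ and all $\varepsilon>0$, even if $T$ may depend on both.*

Proof. Fix $a\in A_+$, and choose $M=B(a)-\kappa'\mathrm{Id}$, $\kappa'>0$, with a positive eigenvalue. Let $\alpha,\beta$ lie in the neighbourhood given by Proposition 1. Suppose that $b>0$ in the notation of Lemma 6, and that $e_{T_0}(\alpha)\le b/4$ for some $T_0$.

By (6) and Markov's inequality, $\liminf_n\mathbf P^\alpha(\rho_{n,T_0}(\alpha)\le b/2)\ge1/2$. These events depend only on the first $T_0$ states, so under $\mathbf P^\beta$ the lower limit is at least $e^{-CT_0}/2$. Lemma 6 with $\kappa=1/4$ gives

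$$e_{T_1}(\beta)\ge be^{-CT_0}/32\qquad\text{for all }T_1\ge T_0.$$

Consequently, the difference $h$ of any two points of the set in the theorem that lie in this neighbourhood satisfies $h^\top Mh\le0$.

Choose $z$ with $z^\top Mz>0$, and let $\Pi$ be the orthogonal projection onto $z^\perp$. The closed cone $\{h^\top Mh\le0\}$ meets the kernel of $\Pi$ only at zero, so $|h|\le C|\Pi h|$ on this cone. Thus the set is locally a Lipschitz image of a subset of $\mathbf R^{d-1}$. Countably many such neighbourhoods cover $A_+$. ∎

On a finite range of conditioning times the loss can be found exactly. The lower bound below uses a change of measure of the kind employed by Lepski [13] and by Brown and Low [3] in adaptive estimation. The upper bound uses a confidence sequence in the sense of Darling and Robbins [5].

**THEOREM 3.** *Assume (S1)–(S3), and put $y=\log(T_1/T_0)$. If $y\to\infty$ and $y/T_0\to0$, then*

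$$R(T_0,T_1)/y\to V_\infty(B).$$

Proof. *Lower bound.* Take $a,\kappa,\mathcal K,M,O$ as in the proof of Theorem 1, with $N=B$. Let $\alpha$ be the centre of $O$. It may be assumed that $\tau=\tau_\infty>0$.

For each $I\in\mathcal K$, a multiple $z$ of an eigenvector for the largest eigenvalue of $I^{-1}M$ satisfies $z^\top Mz=(1-2\kappa)\tau$ and $z^\top Iz\le1-2\kappa$. By compactness there is a finite set $\mathcal Z$ such that

$$z^\top Mz=(1-2\kappa)\tau\quad(z\in\mathcal Z),\qquad\min_{z\in\mathcal Z}z^\top Iz<1-\kappa\quad(I\in\mathcal K).\tag{26}$$

The points $\beta_z=\alpha+\sqrt{2y/T_0}\,z$ eventually lie in $O$. For each of them the number $b$ of Lemma 6 equals $(1-2\kappa)\tau y/T_0$.

It suffices to consider controls with $T_1\sup_\beta e_{T_1}(\beta)\le\tau y$. For $\Gamma_n=\{\rho_{n,T_0}(\alpha)\le(1-2\kappa)b\}$, Lemma 6 then gives

$$\limsup_n\mathbf P^{\beta_z}(\Gamma_n)\le CT_0/T_1=Ce^{-y}.\tag{27}$$

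Put $h=\beta_z-\alpha$. Under $\mathbf P^\alpha$, the difference $\ell_i(\alpha)-\ell_i(\beta_z)$ has conditional mean $\frac12h^\top I(X_i,v_i,\alpha)h+o(|h|^2)$ and conditional variance $O(|h|^2)$. Hence

$$L_{T_0}(\alpha)-L_{T_0}(\beta_z)=y\,z^\top\hat I_{T_0}(\alpha)z+o(y)+W_z,\qquad\mathbf E^\alpha W_z^2\le Cy.$$

By Lemma 3, (∗) and (26), the left side is at most $(1-\kappa/2)y$ for some $z\in\mathcal Z$ with probability $1-o(1)$, uniformly in the control. A change of measure and (27) give

$$\limsup_n\mathbf P^\alpha(\Gamma_n)\le o(1)+Ce^{(1-\kappa/2)y}e^{-y}=o(1).$$

In view of (6), $T_0e_{T_0}(\alpha)\ge(1-o(1))(1-2\kappa)^2\tau y$. Now use (22), let $\kappa\to0$, and take the supremum over $a$.

*Upper bound.* The procedure of Section 4 is modified as follows, with $N=B$.

1. Choose $I_a\in\mathcal I_+(a)$ with $\varphi_\infty(B(a),I_a)\le V_\infty(B)+\kappa$. Put $q=V_\infty(B)+2\kappa$ and $Q_a=qI_a$. Choose the sets $D_a$ and the finite cover as before.

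2. Select $a$ by a preliminary experiment of length $T'=\lfloor\kappa T_0\rfloor$. Then run a design for $I=I_a$ until time $T_1$.

3. Put $n_0=T_0-T'$ and $n_{j+1}=\lceil(1+\kappa)n_j\rceil$. At each time $T'+n_j\le T_1$ form the ellipsoid
$$\mathcal C_j=\{\theta:|\theta-m_{n_j}|_I\le s_j\},\qquad s_j^2=2(1+\kappa)^2y/n_j.$$

4. Let $m$ be the point of least norm in the last nonempty intersection $\mathcal C_0\cap\dots\cap\mathcal C_j$. From time $T_1$ on, use the control of Proposition 2 for $D_a,Q_a,m$.

The event $\alpha\notin D_a$ contributes at most $CT_1e^{-T_0/C}=o(1)$ to $Te_T(\alpha)$. So suppose that $\alpha\in D_a$, and argue conditionally on the preliminary experiment. There are at most $Cy$ ellipsoids. By (20), the probability that at least one of them misses $\alpha$ is at most $Cye^{-(1+\kappa)y}$.

Fix $T\in[T_0,T_1]$, and let $j$ be the last index with $T'+n_j\le T$. Then $T/n_j\le(1+\kappa)/(1-\kappa)$. By the tower property and (14),

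$$\rho_{n,T}(\alpha)\le\frac q2\sup|m-\alpha|_I^2+o(1)\qquad(n\to\infty),\tag{28}$$

uniformly in the history. The supremum is over all continuations of the history from $T$ to $T_1$.

If $\alpha\in\mathcal C_0\cap\dots\cap\mathcal C_j$, then $m\in\mathcal C_j$ for every continuation. The supremum in (28) is then at most $(s_j+|m_{n_j}-\alpha|_I)^2$. By (19), the expectation of this quantity is at most $(1+o(1))s_j^2$.

Otherwise one still has $m\in\mathcal C_0$. The supremum is then at most $(Cy+2W)/n_0$, where $W=n_0|m_{n_0}-\alpha|_I^2\le Cn_0$. Integration of (20) gives

$$\mathbf E^\alpha(W-6y)^+\le Ce^{-2y}+Cn_0e^{-n_0/C}\le Ce^{-2y}.$$

This case therefore contributes at most $CT_1y^2e^{-(1+\kappa)y}/n_0=o(1)$ to $Te_T(\alpha)$.

Altogether, uniformly in $\alpha$ and $T\in[T_0,T_1]$,

$$Te_T(\alpha)\le(1+o(1))\frac{(1+\kappa)^3}{1-\kappa}\big(V_\infty(B)+2\kappa\big)y.$$

Since $\kappa$ is arbitrary, the proof is complete. ∎

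## 6. AN EXAMPLE WITH A CRITICAL RISK FACTOR

Let $E=\{0,1\}^2$, let $\eta$ be uniform, and let $A=U=[1/4,3/4]$. Under the action $v$, the next state $(\xi,\zeta)$ is drawn independently of the present state, with

$$\mathbf P(\xi=1)=\alpha,\qquad\mathbf P(\zeta=1\mid\xi)=(\xi-v)^2.$$

The cost is $c((\xi,\zeta),v)=\zeta$. Thus the controller forecasts a coin, and pays a unit fine with probability equal to the squared error.

Put $s=\alpha(1-\alpha)$ and $b=1/(e^\gamma-1)$. The Bellman equation is solved by $w_\alpha=\gamma\zeta$, and a constant action $v$ has the cost

$$\lambda^v_\alpha=\log\frac{b+s+(v-\alpha)^2}{b}.$$

The unique minimizer is $u_\alpha\equiv\alpha$. The score is $(\xi-\alpha)/s$, so $I^u(\alpha)=1/s$ for every $u$. Hence (S1)–(S3) hold, and (11) gives $H(\alpha)=2/(b+s)$.

The twisted chain has independent states, and $\xi=1$ with probability $\alpha(b+(1-\alpha)^2)/(b+s)$. The variance of the score under this law gives

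$$sF(\alpha)=\frac{(b+\alpha^2)(b+(1-\alpha)^2)}{(b+s)^2}=1+\frac{b(1-4s)}{(b+s)^2}.$$

Since $s\le1/4$, the product $sH$ is largest and $sF$ is smallest at $\alpha=1/2$. Therefore

$$\max_\alpha sH(\alpha)=\frac{2(e^\gamma-1)}{e^\gamma+3},\qquad\max_\alpha sB(\alpha)=\frac{e^\gamma-5}{e^\gamma+3},$$

and Theorems 1 and 3 give the limits (4).

For $\gamma<\log5$, accuracy $\varepsilon$ is attainable with $T=O(\log(1/\varepsilon))$, while controls fixed after $T$ need $T$ of order $1/\varepsilon$. For $\gamma>\log5$, all controls need $T$ of order $1/\varepsilon$, and fixing the control asymptotically more than doubles the required time. In this range Theorem 2 also applies, so the control has to depend on $\varepsilon$.
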